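# Finding Frequent Entities by Averaging: Short Proofs for Hop And Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent entities in a stream of feature vectors appear as small balls that hold a large share of the data. The Hop And Count algorithm (HAC) of Alet, Chitnis, Kaelbling and Lozano-Pérez finds all such balls, up to a factor 3 in the radius, in any metric space. The original proof selects disjoint balls and takes a union bound over them. We replace this construction by one application of Markov's inequality, which treats all radii at once and keeps the same sample size, confidence and factor 3. Averaging also gives a much shorter proof of the guarantee for high-dimensional Gaussians, with a better distance bound and a smaller failure probability.

## 1 Introduction

A stream of face embeddings or object detections almost never repeats a value, although a few people or objects may account for most of it. Alet et al. [2018] treat the search for these entities as a *heavy hitters* problem in a metric space. Their algorithm, HAC, stores random points of the stream and counts the later points that land near them.

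Their analysis has two central results. The first is **coverage** (their Theorem 2.1): with high probability, every ball holding a fraction $f$ of the data has an output within three radii of its center. The second concerns **high dimensions** (their Theorem 2.5): on well-separated Gaussians, the factor 3 improves to almost 1 for typical points. Coverage is the principal guarantee of the algorithm, but their appendix calls the Gaussian result its main theorem, so we prove both.

In this paper we argue that both results come from counting bad points in expectation. For coverage, we show that fewer than a fraction $f$ of the data points lack a suitable sample. Those points are too few to fill any dense ball, and the triangle inequality finishes the proof.

We first explain what has to be overcome and review related work. We then describe the algorithm and state the guarantees. Appendix A contains the proofs.

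### 1.1 Query setting

Think of a camera system that is asked, after recording, where some object is. The query can be any point of the feature space, and the relevant radius depends on the query. One sample must therefore serve infinitely many balls of different sizes.

For a single radius, Alet et al. take a largest family of disjoint dense balls, bound its size, find an output in each member, and reach all other balls by maximality. For several radii they appeal to the same reasoning, which needs one more ingredient. Take the data $0,1,100$ on a line and $f=2/3$. The ball of radius 99 around 100 is, by itself, a largest disjoint family. An output at 100 serves this ball but is useless for the query 0. The usual remedy is to select the balls greedily by increasing radius. Our proof has no disjoint family, so the issue does not arise.

### 1.2 Related work

Sampling a stream position and counting its later occurrences goes back to Alon et al. [1999], and HAC maintains its samples by reservoir sampling [Vitter, 1985]. The algorithm, the two guarantees and the observation that an *early* sample in a dense region is accepted are due to Alet et al. [2018]. Theirs are the only earlier proofs of these guarantees that we know.

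The offline counterpart of coverage is a *density net*. Chan et al. [2006] and Jung et al. [2019] build one by greedy selection, as in Vitali's covering lemma. Das Sarma et al. [2011] sample and take a union bound over the data, which costs a factor $\log n$ and covers only centers in the dataset. Ilvento [2019] obtains a threefold net at one fixed scale from a sample whose size is independent of $n$. Bourneuf et al. [2025] obtain factors close to 1 in Euclidean and related spaces through VC theory for partial concepts. In contrast, coverage concerns every metric, every center and all scales together.

The closest technique to ours is that of Chaudhuri and Dasgupta [2014]. They use Markov's inequality to bound the mass of queries at which a nearest neighbor rule behaves badly. We add the step from *most* data points to *all* queries. We also borrow their device of conditioning so that nearest neighbors become independent draws from a ball.

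Lemma A.1 below is not new in substance, since it follows from the contraction theorem of Caffarelli [2000]. We prove it directly by the classical passage to the sum and difference of two Gaussians, used for example by Schechtman et al. [1998].

## 2 Problem setting

Let $x_1,\dots,x_n$ be a stream in a metric space with distance $d$, and let $B(p,r)$ denote a closed ball. Data points are counted with multiplicity. Fix $0<f\le1$ and $0<\epsilon,\delta<1$.

**Definition 2.1.** A point $p$ of the space is *$(r,f)$-dense* if $B(p,r)$ holds at least $fn$ data points, and *$(r,f)$-sparse* otherwise.

**Definition 2.2.** We write $r_f(p)$ for the least radius at which $p$ is dense. It is the $\lceil fn\rceil$-th smallest of the distances $d(p,x_i)$.

### 2.1 Description of the algorithm

HAC keeps
$$m=\left\lceil\frac{\ln(1/(f\delta))}{\epsilon f}\right\rceil$$
independent samples. When $x_t$ arrives, each sample *hops* to it with probability $1/t$, clearing its count if it does. A sample *sees* the point it last hopped to and all later points. With a single radius $r$, it is output if it has seen at least $(1-\epsilon)fn$ points within distance $r$.

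### 2.2 Multiple radii

In general HAC uses a grid $r_{\min},\gamma r_{\min},\dots,\gamma^Lr_{\min}=r_{\max}$ with $\gamma>1$. Each sample has one counter per grid radius. An arriving point increments only the counter of the smallest radius that reaches it, if there is one. At query time, a sample is output with the least radius whose cumulative count is at least $(1-\epsilon)fn$, if there is one.

### 2.3 Guarantees

The first guarantee holds for any fixed stream, in any order.

**Theorem 2.1 (coverage).** *With probability at least $1-\delta$, the following holds simultaneously for all points $p$ of the space with $r_f(p)\le r_{\max}/2$. HAC outputs a point $o$ with*
$$d(o,p)\le3r_f(p),$$
*whose reported radius is at most $\max\{r_{\min},2\gamma r_f(p)\}$. The algorithm always uses $O(m(L+1))$ memory and $O(m)$ time per point, and returns at most $m$ points.*

As in the original, storing a point and evaluating a distance have unit cost. The original assumes the stronger condition $r_f(p)\le r_{\max}/(2\gamma)$. Its appendix states the radius bound without $r_{\min}$, which has to be included because no smaller radius is ever reported.

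The second guarantee uses the Gaussian model of Alet et al. The stream positions are partitioned into clusters in any fixed way. All points are independent, and those of a cluster $C$ have law $N(\mu_C,I)$ in $\mathbb R^D$. Distances are Euclidean within a cluster and infinite between clusters. The query $p$ is either the data point at a fixed position or a fresh draw from one of the Gaussians.

**Theorem 2.2 (high dimensions).** *Let $c,\beta>0$ and $s=e^{-c^2/2}$. Run HAC with the single radius*
$$r=\sqrt2\sqrt{D+2\sqrt{D\beta}+2\beta}+2c.$$
*Fix $f'\ge(1+s)f$, and let $E$ be the event that $p$ is $(r,f')$-dense.*

*(a) The probability that $E$ holds and no output lies within $r_f(p)$ of $p$ is at most $(\delta f+2s+s^2)\Pr(E)$.*

*(b) The probability that $E$ holds and no output $o$ satisfies both $d(o,p)\le r_f(p)$ and $r_f(o)\le r_f(p)+4c$ is at most $\delta f+2s+3s^2$.*

*(c) For $t>0$, the probability that $p$ is $(r,(1-t)(1-\epsilon)f)$-sparse and its cluster contains an output is at most $e^{-\beta}s^2/t$.*

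Take $c=3$, $f'=1.05f$ and $t=0.02$. An $(r,1.05f)$-dense point then has an output within $r$ with probability at least $0.97-\delta f$. The probability of being $(r,0.98(1-\epsilon)f)$-sparse and having an output at finite distance is below $0.007$. This implies Theorem 2.5 of Alet et al., without its $O(D^{-1/2})$ and $O(e^{-fn})$ losses. The detailed version in their appendix takes the following form.

**Corollary 2.3.** *Let $\kappa=4c^{-2}e^{-c^2/4}<1/2$, $l=e^{-\beta}/(1-\kappa)$ and $\hat f=f/(1-2\kappa)$. With probability at least $1-\kappa-\delta f$, if $r_{\hat f}(p)\le r$ then some output $o$ satisfies*
$$d(o,p)\le r_f(p)\quad\text{and}\quad r_f(o)\le(1+\Delta_2)\,r_f(p).$$
*Here $\Delta_2=2c\sqrt{2/D}+O(1/D)$ as $D\to\infty$, with an implied constant depending only on $c$ and $f$. Moreover, the probability that $r_{(1-\epsilon)(1-2l)f}(p)>r$ and the cluster of $p$ contains an output is at most $\kappa$.*

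The original statement speaks of the output's "associated radius", and its proof bounds $r_f(o)/r_f(p)$. We follow the proof. The remarks at the end of the appendix discuss other readings.

## 3 Conclusion

The coverage theorem for HAC needs only Markov's inequality and the triangle inequality: once fewer than $fn$ data points are missed, every dense ball contains one that is not. In the Gaussian model, counting bad neighbors in expectation replaces the analysis of shells and empirical quantiles. Like the original theorem, our Gaussian result assumes infinitely separated clusters.

## References

- F. Alet, R. Chitnis, L. P. Kaelbling and T. Lozano-Pérez. Finding frequent entities in continuous data. *IJCAI*, 2018. arXiv:1805.02874.
- N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58, 1999.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
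- R. Bourneuf, P. Charbit and S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. arXiv:2504.02992, 2025.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- T.-H. H. Chan, M. Dinitz and A. Gupta. Spanners with slack. *ESA*, 2006.
- K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NIPS*, 2014. arXiv:1407.0067.
- A. Das Sarma, M. Dinitz and G. Pandurangan. Efficient computation of distance sketches in distributed networks. arXiv:1112.1210, 2011.
- C. Ilvento. Metric learning for individual fairness. arXiv:1906.00250, 2019.
- C. Jung, S. Kannan and N. Lutz. A center in your neighborhood: fairness in facility location. arXiv:1908.09041, 2019.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
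- G. Schechtman, Th. Schlumprecht and J. Zinn. On the Gaussian measure of the intersection. *Ann. Probab.* 26, 1998.
- J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.* 11, 1985.

## A Appendix: proofs

| Guarantee | Steps in Alet et al. | Steps here |
|---|---|---|
| Coverage | Bound for one ball; disjoint family and its size; union bound; maximality; reduction to one radius; second covering argument | Bound for one set; Markov's inequality |
| High dimensions | Shell estimate; $\chi^2$ tails conditioned on the shell; Lipschitz quantiles; Bolzano's theorem; Chernoff bounds; posterior estimate; worst-case dependence | Three expected counts, using two standard tail bounds and Lemma A.1 |

*Table 1: Summary of the arguments.*

Put $k=\lceil fn\rceil$ and $h=\lceil\epsilon fn\rceil$. The *head* of a set $S$ of at least $k$ stream positions consists of its $h$ earliest positions.

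A sample ends at position $i$ with probability $\frac1i\prod_{t=i+1}^n(1-\frac1t)=\frac1n$. So for any $S$ determined by the data and the query,
$$\Pr(\text{no sample lies in the head of }S)\le(1-\epsilon f)^m\le\delta f.\tag{1}$$
A sample in the head sees at least $|S|-h+1$ members of $S$, and
$$k-h+1>(1-\epsilon)fn.\tag{2}$$

**Proof of Theorem 2.1.** For each position $j$, let $S_j$ be a set of $k$ positions that contains $j$ and whose points have the least possible diameter. Call $j$ *missed* if no sample lies in the head of $S_j$. By (1), the expected number of missed positions is at most $\delta fn$. By Markov's inequality, with probability at least $1-\delta$ fewer than $fn$ are missed.

Suppose this happens, and take any $p$ with $\rho=r_f(p)\le r_{\max}/2$. Choose $k$ data points in $B(p,\rho)$. One of them, $x_j$, is not missed. These $k$ points have diameter at most $2\rho$, so $S_j$ does too. Let $o$ be a sample in the head of $S_j$. By (2), it has seen more than $(1-\epsilon)fn$ points within $2\rho$. It is therefore output, with radius at most the first grid value that is at least $2\rho$. That value is at most $\max\{r_{\min},2\gamma\rho\}$, and
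$$d(o,p)\le d(o,x_j)+d(x_j,p)\le3\rho.$$

As for resources, HAC stores $m$ points and $m(L+1)$ counters, and an arrival increments at most one counter per sample. Clearing takes constant time if counters carry time stamps and any counter older than the last hop is read as zero. ∎

### A.1 High dimensions

**Intuition.** Take slightly more than $fn$ nearest neighbors of $p$. By (1), some sample is probably an early one among them. By symmetry, it is no more likely to be one neighbor than another. It is then enough to show that few neighbors are unsuitable on average.

**Tools.** We use two standard inequalities. For $z\ge0$ [Laurent and Massart, 2000, Lemma 1],
$$\Pr(\chi_D^2\ge D+2\sqrt{Dz}+2z)\le e^{-z},\qquad\Pr(\chi_D^2\le D-2\sqrt{Dz})\le e^{-z}.\tag{3}$$
If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then for $v>0$ [Boucheron et al., 2013, Theorem 5.6],
$$\Pr(|F-\mathbb EF|>v)\le2e^{-v^2/(2\Lambda^2)}.\tag{4}$$
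Only part (b) needs (4).

Let $X,Y$ be independent points from one Gaussian, so that $|X-Y|^2/2\sim\chi^2_D$. The function $g(v)=\sqrt{(\sqrt D+v)^2+v^2}$ is $\sqrt2$-Lipschitz, so $r=\sqrt2\,g(\sqrt\beta)+2c\ge\sqrt2\,g(\sqrt\beta+c)$. Applying (3) with $z=(\sqrt\beta+c)^2$ gives
$$\eta:=\Pr(|X-Y|>r)\le e^{-\beta}s^2.\tag{5}$$
Call two points *far* if their distance exceeds $r$. Confining them to a ball cannot make this more likely.

**Lemma A.1.** *For every ball $K\subset\mathbb R^D$,*
$$\Pr(X,Y\in K,\ |X-Y|>r)\le\eta\Pr(X,Y\in K).$$

**Proof.** The midpoint $(X+Y)/2$, the direction of $X-Y$ and the length $T=|X-Y|$ are independent. Condition on the first two. By convexity, the event $X,Y\in K$ is then empty or of the form $T\le a$. Conditioning on $T\le a$ cannot increase the probability that $T>r$. Now average over the midpoint and the direction. ∎

**Proof of Theorem 2.2.** Let $C$ be the cluster of $p$. We ignore ties between distances, which have probability zero.

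*Part (c).* An output in $C$ requires $|C|\ge(1-\epsilon)fn$. If $p$ is also sparse as stated, then more than $t|C|$ points of $C$ are far from $p$. Their expected number is at most $\eta|C|$, so Markov's inequality and (5) give (c).

*Parts (a) and (b).* Put $b=\lfloor sfn\rfloor$, so that $k+b\le\lceil f'n\rceil$. We may assume $|C|\ge k+b$, since otherwise $E$ is impossible. Let $A$ be the positions of the $k+b$ data points nearest to $p$. On $E$, none of these points is far from $p$.

Call the points of $A$ other than $p$ its *neighbors*. There are $q=k^*+b$ of them, where $k^*=k-1$ if $p$ is a data point and $k^*=k$ otherwise. A neighbor $x$ can be bad in three ways:

1. $d(x,p)>r_f(p)$;
2. more than $b$ neighbors are far from $x$;
3. $d(x,p)\le r_f(p)$ but $r_f(x)>r_f(p)+4c$.

Let $o$ be the lowest-numbered sample in the head of $A$. By (1), the probability that $E$ holds and there is no such sample is at most $\delta f\Pr(E)$. Suppose $E$ holds and $o$ is not a neighbor of type 2. Then $o$ sees at least $k+b-h+1$ points of $A$, at most $b$ of them far, so it is output by (2). Hence $o$ proves (a) unless it has type 1 or 2, and proves (b) unless it has type 1, 2 or 3. If $q=0$ we are done, so assume $q\ge1$.

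Let $Z_i$ count the neighbors of type $i$. Condition on $p$, the set $A$, the data outside $A$, the sampled positions and the unordered set of neighbors. This fixes $E$, the types and the position of $o$, while the neighbors are assigned to their positions uniformly at random. Therefore
$$\Pr(E,\ o\text{ has type }i)\le\mathbb E[Z_i\mathbf 1_E]/q.\tag{6}$$

*Type 1.* We have $Z_1=b$, and $q\ge fn$ whenever $b\ge1$. So (6) is at most $s\Pr(E)$.

*Type 2.* We may assume $q\ge2$. Fix distinct positions $i,j\in C$, neither being that of $p$. Condition on $p$ and on all data except $x_i,x_j$. Let $\rho$ be the $(k+b-1)$-th smallest distance from $p$ to the conditioned data, or $\infty$ if there are too few. The event $E\cap\{i,j\in A\}$ holds exactly when

- at least $\lceil f'n\rceil-2$ conditioned data points lie in $B(p,r)$, and
- $x_i,x_j\in B(p,\min\{\rho,r\})$.

The first condition is already decided, and Lemma A.1 applies to the second. Thus
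$$\Pr(E,\ i,j\in A,\ x_i\text{ far from }x_j)\le\eta\Pr(E,\ i,j\in A).$$
Summing over ordered pairs gives $(b+1)\,\mathbb E[Z_2\mathbf 1_E]\le\eta\,q(q-1)\Pr(E)$. Since $q-1\le fn+b$ and $b+1>sfn$, we have $(q-1)/(b+1)\le1/s+1$. By (5), the bound (6) is at most $(s+s^2)\Pr(E)$. This proves (a).

*Type 3.* Let $V$ consist of the points of $C$ together with $p$. These points are independent and identically distributed. For $x\in V$, let $R(x)$ be the $(k^*+1)$-th smallest of the distances $|x-y|$ with $y\in V$, including $y=x$. Then $R(p)=r_f(p)$, and $R(x)\ge r_f(x)$ for data points $x$.

Each distance is a $\sqrt2$-Lipschitz function of the joint Gaussian vector, and hence so is each order statistic $R(x)$. All the $R(x)$ have the same mean. By (4), each differs from it by more than $2c$ with probability at most $2s^2$. Call $x$ *atypical* when this happens.

Draw an arrow $y\to x$ if $|x-y|\le R(y)$ and $R(x)>R(y)+4c$. Every arrow has an atypical end. Each end is among the $k^*$ other points nearest to the opposite end, so a point meets at most $k^*$ arrows. The expected number of arrows is therefore at most $2s^2k^*|V|$. By symmetry, the expected number leaving $p$ is at most $2s^2k^*$. Every neighbor of type 3 receives an arrow from $p$, so (6) is at most $2s^2$. This proves (b). ∎

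**Proof of Corollary 2.3.** With $u=c^2/4$, we have $s=\kappa\,ue^{-u}\le\kappa/e$. Hence $\hat f\ge(1+s)f$ and $2s+3s^2\le0.94\kappa$. Part (c) with $t=2l$ gives the last assertion. Part (b) with $f'=\hat f$ gives the first, once the additive error $4c$ is made multiplicative.

If $k^*=0$, then $r_f$ vanishes at every data point and there is nothing to do. Otherwise $k^*\ge fn/2$. Put $z=\ln(40/(f\kappa))$ and, for $D>4z$, put $\lambda=(2D-4\sqrt{Dz})^{1/2}$. The event $r_f(p)<\lambda$ requires $k^*$ other points within $\lambda$ of $p$. By (3) and Markov's inequality, it has probability at most $ne^{-z}/k^*\le0.05\kappa$. Outside this event we may take
$$\Delta_2=4c/\lambda=2c\sqrt{2/D}+O(1/D).\qquad∎$$

**Remarks on the radius clause.** The proofs above do not depend on these remarks.

First, one could read "associated radius" as the input $r$ itself. For $fn>1$, the last proof then gives $r\le(r/\lambda)\,r_f(p)=(1+O(D^{-1/2}))\,r_f(p)$. For $fn\le1$ the original probability bound is vacuous. The printed leading constant, however, is false under this reading. Take one Gaussian and $\hat f\le1/2$. By Markov's inequality and the case $\beta=0$ of (5), we have $r_{\hat f}(p)\le\sqrt{2D}+2c$ with probability at least $1-2s^2$. Then $(1+\Delta_2)r_f(p)\le\sqrt{2D}+6c+o(1)$. But $r\ge\sqrt{2D}+\sqrt{2\beta}+2c$, which is larger when $\beta>8c^2$ and $D$ is large.

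Second, part (a) holds even conditionally on $E$, whereas the radius clause is stated unconditionally. To see informally why, take one Gaussian, $\hat f=1$, a large fixed $D$ and $n\to\infty$. Requiring all data to lie within $r$ of $p$ drives $p$ to the mean. There $r_f(p)$ is about $\sqrt D$, while at the sampled points $r_f$ is about $\sqrt{2D}$.
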